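# Determining Copeland Winners with Absent Top-3 Votes Takes $2^{m^{2-o(1)}}$ Time under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a given candidate still win an election in which $t$ top-truncated votes are absent? Han, Marian, and Xia showed that this question is NP-complete for Copeland, but polynomial when the number $m$ of candidates is fixed. We study how far the dependence on $m$ can be improved. Assuming the Exponential Time Hypothesis (ETH), Copeland requires time $2^{m^{2-o(1)}}$ for every constant ballot length $\ell\ge3$, even with polynomially many voters. This nearly matches an algorithm with running time $2^{O(m^2\log m)}$ times a polynomial. For $\ell=2$ and polynomially many voters, time $2^{O(m\log m)}$ suffices. The lower bound extends to unweighted coalitional manipulation with full rankings when a head-to-head tie is worth a rational $\alpha<1/2$.

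## 1 Introduction

Elections are often discussed, and sometimes called, before every ballot has arrived. Han, Marian, and Xia [11] formalized the underlying task as the *winner with absent votes* (WAV) problem. Each voter ranks $\ell$ candidates, $n$ votes are known, and $t$ are absent. The task is to decide whether the absent votes could elect a given candidate.

They proved WAV NP-complete for STV, Maximin, and Copeland for every $\ell\ge2$. They also observed that it is polynomial for a fixed number $m$ of candidates, by enumerating $O(t^{m^\ell})$ profiles. Elections usually have far fewer candidates than voters, so the dependence on $m$ is the natural thing to improve. For STV, existing methods search the $m!$ elimination orders [5, 14], and one might hope for a similar search under Copeland. The next example shows a difficulty that begins with the third rank.

**Example 1.** Two top-3 votes are absent. Suppose that $c$ wins exactly when each of six rivals is ranked once, and six specified pairs of rivals each share a ballot, in alphabetical order. If the pairs form two triangles, $c$ can win. If they form a hexagon, $c$ cannot, although each rival is in two specified pairs in both cases.

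An election has about $m^2/2$ pairs that can carry such conditions. On the other hand, the absent voters are unweighted and interchangeable, and nothing prescribes which triples they may rank. This leads to our question: **what is the best possible dependence on the number of candidates for determining Copeland winners with absent votes?**

### 1.1 Our Contribution

| Rule and votes | Upper bound | Lower bound under ETH |
|---|---|---|
| Maximin or a fixed scoring rule, constant $\ell$ | $2^{O(m\log m)}$ (Proposition 1) | |
| Copeland, $\ell=2$ | $2^{O(m\log(m+t))}$ (Proposition 2) | |
| Copeland, constant $\ell\ge3$ | $2^{O(m^2\log m)}$ (Proposition 1) | $2^{m^{2-o(1)}}$ (Theorem 2) |
| Copeland, full rankings | $2^{O(m^2\log m)}$ (Proposition 1) | $2^{m^{2-o(1)}}$ for rational $\alpha<1/2$ (Theorem 3) |

*Table 1. Running times up to factors polynomial in $m,n,t$. The first three rows hold whether voters rank exactly $\ell$ or at most $\ell$ candidates.*

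Our main result is the lower bound in the third row. Under ETH, trying all possible majority graphs is optimal up to a factor $m^{o(1)}$ in the exponent. In particular, no algorithm runs in time $m!\cdot\mathrm{poly}$ or $2^{O(m^{2-\varepsilon})}\cdot\mathrm{poly}$ for a constant $\varepsilon>0$. The hard instances have $t\le m^2$ and $n=m^{O(1)}$. In this range, the bound separates three ranks from two, and Copeland from Maximin. NP-completeness makes neither distinction.

The main step, Theorem 1, does not involve voting. It encodes a formula of size $N$ as a triangle decomposition problem on a multigraph with only $N^{1/2+o(1)}$ vertices. Such a dense multigraph can have many unintended triangles. We show by a convexity argument that no decomposition uses any of them.

## 2 Related Works

The closest work is [11]. Its Copeland reduction creates a candidate for every element and every set of an exact cover instance, so it cannot give a bound beyond $2^{\Omega(m)}$. Manipulation with partial votes was studied earlier by Narodytska and Walsh [19]. For full rankings, Faliszewski, Hemaspaandra, and Schnoor [9, 10] proved Copeland manipulation NP-complete for rational $\alpha\ne1/2$. Like these papers, we use score budgets to force head-to-head outcomes. Knop, Koutecký, and Mnich [15] gave algorithms with dependence $2^{\mathrm{poly}(m)}$ for a broad family of bribery problems, including Copeland. We know of no earlier lower bound beyond $2^{\Omega(m)}$ for unweighted Copeland manipulation, with truncated or full votes.

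Triangle decomposition is NP-complete [12], also in tripartite graphs [4]. For tripartite multigraphs it is the feasibility problem for three-way tables with given line sums [6]. Those hardness proofs do not give a number of vertices sublinear in the input size. Kowalik and Socała [16] did pack a formula into the edges of a dense graph, proving a $2^{\Omega(k^2)}$ bound for list edge coloring on $k$ vertices. There, lists restrict the choices at each edge. Our problem has no lists.

We use the rearrangeable networks of Beneš [3]. Our use of convexity in a high-dimensional grid descends from Behrend [2], Ruzsa and Szemerédi [20], and Alon, Moitra, and Sudakov [1]. The encoding of sets by full rankings in Section 7 follows Maksimenko's embedding of Boolean quadric polytopes in linear ordering polytopes [17].

## 3 Preliminaries

We write $[B]=\{1,\dots,B\}$ and take logarithms to base 2. There are $m$ candidates. A *top-$\ell$* vote orders exactly $\ell$ of them, and an *up-to-$L$* vote orders between one and $L$. Unranked candidates are tied below the ranked ones.

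For a profile $P$, the *weight* $\omega_P(a\to b)$ is the number of votes preferring $a$ to $b$ minus the number preferring $b$ to $a$. Let $r_a$ count the votes that rank $a$. Let $x_{ab}$ count those that rank both $a$ and $b$, with $a$ higher. Then

$$\omega_P(a\to b)=r_a-r_b+x_{ab}-x_{ba}.\tag{1}$$

**Lemma 1** ([11, Lemma 1]; [18] for full rankings). *Let $2\le\ell\le m$ and $a\neq b$. There is a profile of at most $m^\ell$ top-$\ell$ votes in which $a\to b$ has weight 2 and all other pairs have weight 0. With full rankings, two votes suffice.*

For top-$\ell$ votes, take every ranking once and swap the first two names in one that starts with $b\succ a$.

### 3.1 Voting Rules

Fix a rational $\alpha\in[0,1]$. Under *Copeland*, written $\mathrm{Cd}^\alpha$, candidate $a$ receives one point for each $b$ with $\omega(a\to b)>0$ and $\alpha$ points for each $b\ne a$ with $\omega(a\to b)=0$. Under *Maximin*, the score of $a$ is $\min_{b\ne a}\omega(a\to b)$. Under a *fixed scoring rule*, each vote awards points by position from a fixed integer vector.

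The highest score wins, and equal scores are resolved by a priority order on the candidates. As in [11], reductions may choose this order. Ours put the target candidate first.

### 3.2 Computational Problems

**Definition 1 (WAV [11]).** **Input:** the candidates, a profile $P$ of $n$ known votes, a number $t$, and a candidate $c$. **Determine:** whether some profile $P'$ of $t$ votes makes $c$ the winner of $P\cup P'$.

With full rankings, this is unweighted coalitional manipulation. The notation $O^*(\cdot)$ hides factors polynomial in $m,n,t$.

**Definition 2 (Triangle Decomposition, TD).** **Input:** a loopless multigraph $G$ on $k$ vertices with edge multiplicities at most 2. **Determine:** whether its edges can be partitioned into triangles.

**Definition 3 (Exact SAT).** **Input:** clauses of two or three literals, in which every variable has between one and three occurrences. **Determine:** whether some assignment makes exactly one literal true in each clause. The *size* $N$ is the number of variables plus the number of clauses.

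ETH states that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. By the sparsification lemma [13], it implies that 3-SAT with $N_0$ clauses cannot be solved in time $2^{o(N_0)}$. The following consequence is standard.

**Lemma 2.** *Under ETH, Exact SAT cannot be solved in time $2^{o(N)}$.*

*Proof.* Replace each 3-SAT clause $\lambda_1\vee\lambda_2\vee\lambda_3$ by the exact clauses $(\neg\lambda_1,y_1,y_2)$, $(\lambda_2,y_2,y_3)$, $(\neg\lambda_3,y_3,y_4)$, with fresh variables $y_i$. These can be satisfied if and only if some $\lambda_i$ is true. Next, split each variable $z$ that occurs more than once into one copy per occurrence. Link the copies cyclically by exact clauses $(z_i,\neg z_{i+1})$, which force them to be equal. The resulting size is $O(N_0)$. ∎

## 4 Algorithms for Few Candidates

We begin with the upper bounds. We use the following result of Eisenbrand and Weismantel [8]. If an integer matrix $A$ has $h$ rows and entries of absolute value at most $\Delta$, then $Ax=b$ can be tested for a nonnegative integer solution in time $(h\Delta)^{O(h)}$ times a polynomial in $\|b\|_\infty$ and the number of columns.

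**Proposition 1.** *With top-$\ell$, up-to-$L$, or full votes, WAV can be solved in time $O^*(2^{O(m^2\log m)})$ for Copeland and $O^*(2^{O(m\log m)})$ for Maximin. The latter bound also holds for every fixed scoring rule on votes of constant length.*

*Proof.* For each of the $O(m!)$ possible votes, introduce a variable counting its copies in $P'$. One equation says that the variables sum to $t$. Each weight of $P\cup P'$ is an affine function of the variables with coefficients in $\{-1,0,1\}$.

For Copeland, enumerate the $3^{\binom m2}$ sign patterns of the weights. For each pattern that elects $c$, impose it by $\binom m2$ constraints.

For Maximin, enumerate an integer $s\in[-n-t,n+t]$ and an opponent $b(a)\neq a$ for each $a\ne c$. Require $\omega(c\to a)\ge s$ and $\omega(a\to b(a))\le s$ for all $a\ne c$. Replace the second bound by $s-1$ if $a$ has priority over $c$. This gives $O(m)$ constraints.

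For a scoring rule, compare the score of $c$ with each of the other $m-1$ scores. In all cases, add slack variables and apply [8]. ∎

**Proposition 2.** *With top-2 or up-to-2 votes, WAV for Copeland can be solved in time $O^*((m+t)^{O(m)})$.*

*Proof.* Enumerate the vector $(r_a)\in\{0,\dots,t\}^m$ of $P'$. Then process the pairs $\{a,b\}$ one at a time, choosing $x_{ab},x_{ba}\in\{0,\dots,t\}$. By (1), this choice determines the outcome of the pair.

A dynamic program records each candidate's wins, ties, and number of appearances so far. It discards states in which some $a$ appears more than $r_a$ times, which leaves at most $m^{2m}(t+1)^m$ states per step. At the end, the missing appearances must be votes of length one, and there must be none in the top-2 setting. A final state therefore determines the number of votes and the winner. Accept if these are $t$ and $c$ in some valid final state. ∎

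## 5 Triangle Decomposition

We need the classical routing lemma for Beneš networks [3], and include its proof.

**Lemma 3.** *Let $\pi$ be a permutation of $[B]^D$, and let $(j_1,\dots,j_{2D-1})=(1,2,\dots,D,\dots,2,1)$. In time polynomial in $B^D$, for $B\geq 2$, one can find permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2D-1}=\pi$ such that $\pi_{s-1}(w)$ and $\pi_s(w)$ agree outside coordinate $j_s$, for all $s$ and $w$.*

*Proof.* The case $D=1$ is immediate. For $D>1$, call coordinates $2,\dots,D$ of a word its *tail*. Form a bipartite multigraph on two copies of the set of tails. For each word $w$, add an edge from the tail of $w$ to the tail of $\pi(w)$. This multigraph is $B$-regular, so it splits into $B$ perfect matchings.

In the first step, change coordinate 1 of each word to the index of its matching. This is a permutation. Each matching defines a permutation of the tails, which we route recursively with coordinate 1 fixed. In the last step, give coordinate 1 its final value. ∎

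**Theorem 1.** *There is a constant $C_0\geq1$ and a polynomial-time reduction that maps every Exact SAT instance of size $N\ge4$ to an equivalent tripartite TD instance with $k$ vertices, where*

$$\sqrt N\le k\le\sqrt N\cdot2^{C_0\sqrt{\log N}}.$$

*Proof.* The idea is as follows. We route each occurrence of a variable to its clause along a path in a graph $H$ with few nodes. Each edge of $H$ carries a bit, and local equations on these bits express the formula. Each equation is enforced by a *hub* vertex. To save vertices, many equations share a hub.

Put $d=\lceil\sqrt{\log N}\rceil$ and $B=\max\{3,\lceil N^{1/(2d-1)}\rceil\}$.

**Routing.** Give each occurrence $o$ a start word and an end word in $[B]^{2d}$, subject to three conditions.

- Start words are distinct, and end words are distinct.
- Occurrences of the same variable have start words that agree outside coordinate 2.
- Occurrences in the same clause have end words that agree outside coordinate 2.

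This is possible because $B^{2d-1}\ge N$ and $B\ge3$. Extend the map from start words to end words to a permutation, and apply Lemma 3 with $D=2d$. Each occurrence $o$ receives a sequence of words $o_0,\dots,o_{4d-1}$. For each $s$, the words $o_s$ of different occurrences are distinct.

Set $j_0=j_{4d}=2$. Then $j_s\equiv s\pmod2$ for all $0\le s\le4d$. Put $\kappa_s=\lceil j_s/2\rceil$. For a word $w$, let $w^{(s)}\in[B]^d$ list the coordinates whose index has parity opposite to $s$. Thus coordinate $j_s$ is absent from $w^{(s)}$ and occupies position $\kappa_s$ in $w^{(s\pm1)}$.

**The graph $H$.** Its nodes are the pairs $u=(s,\vec u)$ with *layer* $s\in\{0,\dots,4d\}$ and *vector* $\vec u\in[B]^d$. For each occurrence $o$ and each $0\le s<4d$, it has the edge

$$e(o,s)=\bigl\{(s,o_s^{(s)}),\ (s+1,o_s^{(s+1)})\bigr\}.$$

The two ends determine $s$ and $o_s$, so these edges are distinct. For $0<s<4d$, the edges $e(o,s-1)$ and $e(o,s)$ share their end in layer $s$.

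**Equations.** Treat each edge $e$ of $H$ as a bit, with two *literals* $[e=0]$ and $[e=1]$. To *equate* edges $e_1,\dots,e_q$ means to write the equations

$$[e_i=1]+[e_{i+1}=0]=1\qquad(i=1,\dots,q;\ e_{q+1}=e_1).$$

These say that the bits are equal, and they use every literal of these edges once, also when $q=1$. We write the following equations.

- **Layer $0$.** For each variable, equate the edges $e(o,0)$ of its occurrences.
- **Layer $s$, for $0<s<4d$.** For each occurrence $o$, equate $e(o,s-1)$ and $e(o,s)$.
- **Layer $4d$.** For each clause, let $e_1,\dots,e_q$ be the edges $e(o,4d-1)$ of its occurrences. Let $\sigma_i$ be the value that makes its $i$-th literal true. Write $\sum_i[e_i=\sigma_i]=1$ and $\sum_i[e_i=1-\sigma_i]=q-1$.

This system is solvable if and only if the Exact SAT instance is a YES instance. The edges of each equation share a node in the indicated layer, which we call its *center*. The construction has two properties.

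**(A)** For every edge $uv$ and every $\sigma\in\{0,1\}$, the literal $[uv=\sigma]$ occurs in exactly one equation centered at $u$ and exactly one centered at $v$.

**(B)** Let an equation $Q$ have its center $u$ in layer $s$. The vectors of the other ends of its edges agree outside position $\kappa_s$. Hence deleting position $\kappa_s$ from $\vec u-\vec v$ gives the same vector $\delta_Q\in\mathbb Z^{d-1}$ for all edges $uv$ of $Q$.

**Hubs.** Fix a center $u$ in layer $s$ and a vector $\delta$. The equations centered at $u$ with $\delta_Q=\delta$ involve at most $2B$ edges, since the other end has at most two possible layers and $B$ possible vectors. By (A), there are at most $4B$ such equations. Give them distinct indices $i_Q\in[4B]$. The *hub* of $Q$ is the tuple

$$h(Q)=(s,\ \vec u_{\kappa_s},\ \delta_Q,\ i_Q).$$

Different equations with the same hub have different centers. These centers have the same layer and the same entry in position $\kappa_s$, so their vectors differ outside that position.

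**The multigraph $G$.** Its vertices are the hubs and two copies $u^0,u^1$ of every node $u$ of $H$. Write $(u^+,u^-)=(u^1,u^0)$ if the layer of $u$ is even, and $(u^+,u^-)=(u^0,u^1)$ if it is odd. There are two kinds of edges.

- For each edge $uv$ of $H$, add the four *base edges* $u^\sigma v^\tau$ with $\sigma,\tau\in\{0,1\}$.
- For each equation $Q$ of the form $\sum_{i=1}^q[uv_i=\sigma_i]=b$ with center $u$, join $h(Q)$ to $u^+$ by $b$ edges and to $u^-$ by $q-b$ edges. Also join $h(Q)$ once to each $v_i^{\sigma_i}$, which we call the *leaf* of the $i$-th literal.

Within one equation, different literals have different leaves. Two equations with the same hub have the same $\delta_Q$ and centers that differ outside position $\kappa_s$, so their leaves differ too. Since $b,q-b\in\{1,2\}$, all multiplicities are at most 2.

The multigraph is tripartite: its parts are the hubs, the copies in even layers, and the copies in odd layers. Every triangle therefore consists of a hub, one of its leaves, and a copy of one of its centers. The leaf and the center might, however, come from different equations.

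The number of vertices satisfies

$$B^d\le k\le(4d+1)\bigl(2B^d+B\cdot(2B)^{d-1}\cdot4B\bigr)=2^{O(d)}B^{d+1}.$$

Since $N^{1/(2d-1)}\le B\le3N^{1/(2d-1)}$ and $\frac{d+1}{2d-1}\le\frac12+\frac3{2d}$, this gives the stated bounds. Also $B^{2d}=N^{1+o(1)}$, so the construction takes polynomial time.

**Suppose the equations have a solution.** For each equation $Q$ with center $u$ and each of its literals $[uv=\sigma]$, take the triangle $\{h(Q),v^\sigma,u^+\}$ if the literal is true, and $\{h(Q),v^\sigma,u^-\}$ otherwise. Because the equations hold, these triangles use the edges at the hubs exactly.

Now let an edge $uv$ have value $\sigma$, with $u$ in an even layer. By (A), the equations centered at $u$ use the base edges $u^1v^\sigma$ and $u^0v^{1-\sigma}$. The equations centered at $v$ use $u^\sigma v^0$ and $u^{1-\sigma}v^1$. For either value of $\sigma$, these are the four base edges over $uv$. So the triangles decompose $G$.

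**Suppose $G$ has a triangle decomposition.** We recover a solution in two steps.

**Step 1: in every triangle of the decomposition, the leaf and the center come from the same equation.** Give a base edge $u^\sigma v^\tau$ the cost $\|\vec u-\vec v\|^2$, and give a triangle the cost of its base edge. For a hub $h$, define

$$W_h=\sum_{Q:\,h(Q)=h}\ \ \sum_{[uv=\sigma]\text{ in }Q}\|\vec u-\vec v\|^2.$$

By (A), $\sum_hW_h$ counts every edge of $H$ four times. It therefore equals the total cost of the base edges, which is the total cost of the decomposition.

Fix a hub $h=(s,\beta,\delta,i)$ whose equations have $p$ literals in total. The decomposition has $p$ triangles at $h$. Each leaf occurs in one of them, and the center of an equation with $q$ literals occurs in $q$ of them. Thus the triangles pair up the same lists of nodes as the terms of $W_h$, possibly in a different way.

All these centers have entry $\beta$ in position $\kappa_s$. That position therefore contributes the same cost under every pairing. Let $y_1,\dots,y_p\in\mathbb Z^{d-1}$ be the center-minus-leaf vectors of the triangles, with position $\kappa_s$ deleted. Their sum does not depend on the pairing, so it equals $p\delta$ by (B). Hence

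$$\sum_{a=1}^p\|y_a\|^2=p\|\delta\|^2+\sum_{a=1}^p\|y_a-\delta\|^2.$$

It follows that the triangles at $h$ have total cost $W_h+\sum_a\|y_a-\delta\|^2$. These costs sum to $\sum_hW_h$, so $y_a=\delta$ for every triangle at every hub.

In each triangle, then, the center agrees outside position $\kappa_s$ with the center of the leaf's own equation. Different equations at a hub have centers that differ outside that position, so the two equations are the same.

**Step 2: the triangles define a solution.** Fix an edge $uv$ of $H$ with $u$ in an even layer. By Step 1 and (A), its four base edges are covered by two triangles with center $u$ and leaves $v^0,v^1$, and two triangles with center $v$ and leaves $u^0,u^1$.

Each of $u^0,u^1$ lies on two of these base edges, and the second pair of triangles uses each once. Hence the first pair also uses each once. The first pair therefore covers $u^1v^\sigma$ and $u^0v^{1-\sigma}$ for some $\sigma$. The second pair covers the remaining edges $u^\sigma v^0$ and $u^{1-\sigma}v^1$. Give $uv$ the value $\sigma$.

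With these values, a literal in an equation is true exactly when its triangle contains the $+$ copy of the center. Let $Q$ have center $u$ and right-hand side $b$. It is the only equation at $h(Q)$ with center $u$, so $G$ has exactly $b$ edges between $h(Q)$ and $u^+$. Thus exactly $b$ literals of $Q$ are true. ∎

For the rest of the paper, put

$$g(m)=m^2\big/\,2^{3C_0\sqrt{\log m}}=m^{2-o(1)}.$$

**Corollary 1.** *Assume ETH. Suppose that TD reduces in polynomial time to a WAV problem, using $m$ candidates with $k\le m=O(k)$. Then that problem cannot be solved in time $O^*(2^{g(m)})$, even on the instances produced by the reduction.*

*Proof.* Compose the reduction with Theorem 1. Then $\log m\ge\frac12\log N$, and

$$g(m)\le O(N)\cdot2^{(2-3/\sqrt2)C_0\sqrt{\log N}}=o(N).$$

The resulting algorithm would contradict Lemma 2. ∎

## 6 Copeland with Truncated Votes

In this section and the next, $G$ is a TD instance with $k\geq3$ vertices and $3t$ edges, in which all degrees are even. An instance that violates either divisibility condition is a NO instance. In any decomposition, a vertex $v$ lies in exactly $\deg(v)/2$ triangles.

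**Theorem 2.** *Assume ETH. For every constant $\ell\ge3$ and every rational $\alpha\in[0,1]$, WAV for $\mathrm{Cd}^\alpha$ with top-$\ell$ votes cannot be solved in time $O^*(2^{g(m)})$, even when $t\le m^2$ and $n=m^{O(1)}$. The same holds for up-to-$L$ votes for every constant $L\ge3$.*

*Proof.* We reduce from TD. For up-to-$L$ votes, take $\ell=L$. The construction first forces the number of times each candidate is ranked. By (1), the head-to-head contests then control which pairs share a ballot.

**Candidates.** There are $K=k+\ell-2$ *active* candidates $a_1,\dots,a_K$. In order, they are $\ell-3$ *fillers*, the $k$ vertices of $G$, and a *reference* candidate $a_K$. In addition, there are the target $c$ and $2K+1$ *dummies*. Thus $m=3K+2$.

**Absent votes.** There are $t$ absent votes, and $3t\le k(k-1)\le m^2$.

**Known votes.** Let $\rho_i$ be $t$ if $a_i$ is a filler, $\deg(a_i)/2$ if it is a vertex, and $0$ if $i=K$. Then $\sum_i\rho_i=\ell t$. For $i<j$, let $\mu_{ij}$ be $\rho_j$ if $a_i$ is a filler, the multiplicity of $a_ia_j$ if both are vertices, and $0$ otherwise. Put

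$$\theta_{ij}=\rho_i-\rho_j+\mu_{ij},\qquad \tau=\begin{cases}1&\text{if }\alpha>0,\\0&\text{if }\alpha=0.\end{cases}$$

We choose $P$ so that $\omega_P(a_i\to a_j)=\tau-\theta_{ij}$ for all $i<j$. Every other pair has a weight of absolute value greater than $t$, so the absent votes cannot change its outcome. These outcomes are as follows.

- Candidate $c$ beats all dummies and loses to all active candidates.
- The dummies are arranged in a cycle, and each beats the next $K$.
- Candidate $a_i$ beats exactly $2K-\tau(K-i)$ dummies and loses to the rest.

To build $P$, take two active candidates $a,b$. Cast one vote starting with $a\succ b$, and one vote starting with $a'$ for each other active candidate $a'$. Fill all these votes to length $\ell$ with dummies. By (1), this block adds 1 to the weight of $a\to b$ and leaves all other active pairs unchanged. Use such blocks to set the active pairs, and then use Lemma 1 to direct the remaining pairs. This takes $m^{O(1)}$ votes, all of length $\ell$.

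For every $P'$, candidate $c$ scores $2K+1$ and each dummy scores at most $2K$. Candidate $a_i$ receives $2K+1-\tau(K-i)$ points against $c$ and the dummies. Since $c$ has the highest priority,

$$c\text{ wins}\iff\text{each }a_i\text{ receives at most }\tau(K-i)\text{ points against active candidates.}\tag2$$

**Suppose $G$ has a triangle decomposition.** For each triangle, cast the vote that ranks the fillers and the triangle's three vertices by increasing index. By (1), $\omega_{P'}(a_i\to a_j)=\theta_{ij}$ for all $i<j$, so the total weight is $\tau$. Each $a_i$ receives exactly $\tau(K-i)$ points against active candidates, and $c$ wins.

**Suppose some $P'$ makes $c$ win.**

**Step 1: $\omega_{P'}(a_i\to a_j)\ge\theta_{ij}$ for all $i<j$.** If $\alpha=0$, then (2) forces all active pairs to tie. If $\alpha>0$, we show by downward induction on $j$ that $a_j$ loses to every $a_i$ with $i<j$. By the induction hypothesis, $a_j$ beats the $K-j$ later active candidates. This exhausts its allowance in (2), so it can neither beat nor tie an earlier one. In both cases the total weight of $a_i\to a_j$ is at least $\tau$, which proves the claim.

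**Step 2: every absent vote ranks exactly three vertices.** Let $r_i$ be the number of absent votes that rank $a_i$. For $i<K$,

$$r_i\ge\omega_{P'}(a_i\to a_K)\ge\theta_{iK}=\rho_i.$$

The absent votes have at most $\ell t=\sum_i\rho_i$ positions. Hence $r_i=\rho_i$ for all $i$, every vote has length $\ell$, and only fillers and vertices are ranked. Each filler appears in all $t$ votes, which leaves three vertices in each vote.

**Step 3: these triples decompose $G$.** Let $a_i,a_j$ be vertices with $i<j$. By (1) and the previous steps, $x_{a_ia_j}-x_{a_ja_i}\ge\mu_{ij}$ in $P'$. So at least $\mu_{ij}$ of the triples contain both. The triples contain $3t$ pairs in total, and the multiplicities of $G$ also sum to $3t$. Every pair of vertices therefore lies in exactly as many triples as its multiplicity.

The reduction is correct, and Corollary 1 gives the theorem. ∎

## 7 Copeland with Full Rankings

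Step 2 above depends on the limited length of a ballot. With full rankings, we instead force exact ties.

**Theorem 3.** *Assume ETH. For every rational $\alpha\in[0,1/2)$, unweighted coalitional manipulation of $\mathrm{Cd}^\alpha$ with full rankings cannot be solved in time $O^*(2^{g(m)})$, even when $t\le m^2$ and $n=m^{O(1)}$.*

*Proof.* Let $G$ have vertex set $[k]$, multiplicities $\mu_{ij}$, and half-degrees $\rho_i$.

**Candidates.** The active candidates are $p_i,q_i$ for $i\in[k]$, together with a bounded number of padding candidates. Choose the padding so that the number $K$ of active candidates makes $\alpha(K-1)$ an integer. As before, add $c$ and $2K+1$ dummies.

**Absent votes.** There are $t$ absent votes. For $T\subseteq[k]$, let $R(T)$ be the ranking made of the following blocks, the first three in increasing order of $i$:

1. the candidates $p_i$ with $i\notin T$;
2. the consecutive pairs $q_i\succ p_i$ with $i\in T$;
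3. the candidates $q_i$ with $i\notin T$;
4. all remaining candidates in a fixed order.

In $R(T)$, we have $q_i\succ p_i$ exactly when $i\in T$. For $i<j$, we always have $p_i\succ q_j$, and we have $q_i\succ p_j$ exactly when $i,j\in T$.

**Known votes.** The order of two active candidates in $R(T)$ depends only on whether at most two indices $i,j$ belong to $T$. In any decomposition of $G$, the numbers of triangles containing both, only $i$, only $j$, and neither are

$$\mu_{ij},\qquad\rho_i-\mu_{ij},\qquad\rho_j-\mu_{ij},\qquad t-\rho_i-\rho_j+\mu_{ij}.$$

Casting $R(T)$ for each triangle $T$ would therefore give each active pair a weight $\theta(a,b)$ that is a signed sum of these four integers. We define $\theta(a,b)$ by this sum whether or not a decomposition exists. It has the parity of $t$.

Let $\omega_P(a\to b)=-\theta(a,b)$ on active pairs. Give every other pair weight $\pm(t+2)$, directed as in Theorem 2, except that each active candidate now beats exactly $2K-\alpha(K-1)$ dummies. All these weights have the parity of $t$. Lemma 1 realizes them with polynomially many votes, starting from one arbitrary vote if $t$ is odd.

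Now $c$ wins exactly when each active candidate receives at most $\alpha(K-1)$ points against active candidates. These allowances sum to $2\alpha\binom K2$. A tied pair distributes $2\alpha$ points, and any other pair distributes $1>2\alpha$. Thus $c$ wins if and only if all active pairs tie, that is, $\omega_{P'}=\theta$ on active pairs.

**Suppose $G$ has a triangle decomposition.** Casting $R(T)$ for each triangle $T$ gives the weights $\theta$, so $c$ wins.

**Suppose some $P'$ makes $c$ win.** With $t$ full rankings, the weight of a pair determines how many votes order it each way. So exactly $\rho_i$ absent votes have $q_i\succ p_i$. For $i<j$, all of them have $p_i\succ q_j$, and exactly $\mu_{ij}$ have $q_i\succ p_j$.

For an absent vote $V$, let $T_V=\{i:q_i\succ p_i\text{ in }V\}$. If $i<j$ both belong to $T_V$, then $q_i\succ p_i\succ q_j\succ p_j$ in $V$. Hence at most $\mu_{ij}$ of the sets $T_V$ contain both $i$ and $j$. We obtain $\sum_V|T_V|=3t$ and $\sum_V\binom{|T_V|}2\le3t$, and therefore

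$$\sum_V(|T_V|-3)^2=2\sum_V\binom{|T_V|}2-5\sum_V|T_V|+9t\le0.$$

So every $T_V$ is a triple. The triples contain $3t$ pairs, so each pair $i,j$ lies in exactly $\mu_{ij}$ of them. They decompose $G$, and Corollary 1 applies. ∎

## 8 Conclusion and Future Work

The enumeration of [11] for fixed $m$ can be improved to a running time of the form $f(m)\cdot\mathrm{poly}(n,t)$ for Copeland. Under ETH, the best possible $f$ is $2^{m^{2\pm o(1)}}$ for every constant ballot length of at least three. With polynomially many voters, three is the shortest length at which this happens.

Three questions remain. First, our upper and lower exponents differ by a factor $2^{O(\sqrt{\log m})}$, a loss of the same form as in Behrend's construction, and we do not know whether it is necessary. Second, Proposition 2 gives $2^{O(m\log m)}$ only for $t=m^{O(1)}$, so the best $f(m)$ for top-2 votes with unrestricted $t$ is undetermined. Third, our full-ranking proof needs a tie to distribute fewer points than a decisive contest, and it does not cover $\alpha\ge1/2$. Known results on realizing weighted majority graphs [7, 18] do not help there, because they do not fix the number of votes.

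## References

[1] N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. STOC 2012.

[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32, 1946.

[3] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.

[4] C. J. Colbourn. The complexity of completing partial Latin squares. *Discrete Applied Mathematics* 8, 1984.

[5] T. Coleman, V. Teague. On the complexity of manipulating elections. CATS 2007.

[6] J. De Loera, S. Onn. The complexity of three-way statistical tables. *SIAM Journal on Computing* 33, 2004.

[7] B. Debord. Caractérisation des matrices des préférences nettes et méthodes d'agrégation associées. *Mathématiques et Sciences Humaines* 97, 1987.

[8] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. SODA 2018.

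[9] P. Faliszewski, E. Hemaspaandra, H. Schnoor. Copeland voting: ties matter. AAMAS 2008.

[10] P. Faliszewski, E. Hemaspaandra, H. Schnoor. Manipulation of Copeland elections. AAMAS 2010.

[11] Q. Han, A. Marian, L. Xia. Determining winners in elections with absent votes. arXiv:2310.07150, 2023.

[12] I. Holyer. The NP-completeness of some edge-partition problems. *SIAM Journal on Computing* 10, 1981.

[13] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.

[14] A. Jelvani, A. Marian. Identifying possible winners in ranked choice voting elections with outstanding ballots. HCOMP 2022.

[15] D. Knop, M. Koutecký, M. Mnich. Voting and bribing in single-exponential time. arXiv:1812.01852, 2018.

[16] Ł. Kowalik, A. Socała. Tight lower bounds for list edge coloring. SWAT 2018.

[17] A. N. Maksimenko. Boolean quadric polytopes are faces of linear ordering polytopes. *Siberian Electronic Mathematical Reports* 14, 2017.

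[18] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21, 1953.

[19] N. Narodytska, T. Walsh. The computational impact of partial votes on strategic voting. ECAI 2014.

[20] I. Z. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai* 18, 1978.
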